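\documentclass[11pt]{amsart}

\usepackage{algorithm,algorithmic,amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\def\R{\mathbb{R}}
\def\sign{\mathrm{sign}}
\def\prox{\mathrm{prox}}
\def\one{\mathbf{1}}
\def\cin{\mathsf{in}}
\def\cout{\mathsf{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Sign stabilization in exact block-wise optimization]{Sign stabilization in exact block-wise optimization for the lasso and sparse group lasso is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Block-wise descent for the lasso and the sparse group lasso is cheap once the signs of the coefficients stop changing. Existing guarantees that they do stop assume a nondegenerate solution. We show that for the lasso this assumption is unnecessary if there are two blocks, or if the proximal gradient method is used. With three blocks, the algorithm can simulate any Turing machine. For one fixed design, arbitrarily close to orthonormal, it is undecidable from the response whether the signs stabilize or whether a given covariate ever enters the model, and the linear rate of convergence is not computable. This holds for the sparse group lasso and for ordinary cyclic coordinate descent on the lasso. For nondegenerate lasso problems, deciding whether a covariate ever enters is EXPTIME-complete. When the lasso solution is not unique, it is EXPTIME-hard even to approximate the solution that coordinate descent returns.
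\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R^n$ be a response and let $X=(X_1\ \dots\ X_K)\in\R^{n\times p}$ be a design whose columns fall into $K$ groups. The sparse group lasso \citep{fht2010} estimates the regression coefficients by minimizing
\begin{equation}\label{eqn:L}
L(\beta)=\tfrac12\|y-X\beta\|_2^2+\lambda_1\sum_{k=1}^K\|\beta_k\|_2+\lambda_2\|\beta\|_1\;,
\end{equation}
where $\lambda_1\geq0$ and $\lambda_2>0$. The choice $\lambda_1=0$ gives the lasso. A standard way to minimize $L$ is to cycle through the groups and optimize each one exactly (Algorithm~\ref{alg:BD}). With groups of size one this is cyclic coordinate descent \citep{fhht2007}. The objective values always converge to the minimum \citep{tseng2001}.

\citet{fd2010} showed that a group can be updated with one univariate line search if the signs of its optimal coefficients are known. Their Signed Single Line Search (SSLS) algorithm finds these signs by trial, which may take $3^{p_k}$ attempts for a group of size $p_k$. They suggested that this cost should disappear near the solution, because the signs found in one iteration should remain correct in the next. Following them, we say that \emph{the signs stabilize} if $\sign(\beta^{(t)})\in\{-1,0,1\}^p$ is the same for all large $t$. The same expectation underlies active set strategies and local analyses of convergence.

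Stabilization is known when the limit $\hat\beta$ is \emph{nondegenerate}, meaning that $0$ lies in the relative interior of $\partial L(\hat\beta)$. For the lasso, this says that $|(X^T(y-X\hat\beta))_j|<\lambda_2$ whenever $\hat\beta_j=0$. The condition fails, for instance, at every knot of the solution path. Our main result describes what can happen without it.

\begin{theorem}\label{thm:three}
For every $\delta>0$ there exist a rational design $X=(X_1\ X_2\ X_3)$ of full column rank, with $X_k^TX_k=I$ for each $k$ and $\|X^TX-I\|_2\leq\delta$, an index $j$, and a rational $r>0$, with the following property. Given a Turing machine, its input, and rational $\lambda_1\geq0$ and $\lambda_2>0$, one can compute a rational $y$ for which Algorithm~\ref{alg:BD}, started at zero, behaves as follows.
\begin{itemize}
\item[i.] If the machine halts, then the signs stabilize, the $j$th coefficient is eventually positive, and $\limsup_t\|\beta^{(t)}-\hat\beta\|_2^{1/t}\geq7r$.
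\item[ii.] If the machine does not halt, then the sign vector changes in every iteration, the $j$th coefficient is always zero, and $\limsup_t\|\beta^{(t)}-\hat\beta\|_2^{1/t}\leq2r$.
\end{itemize}
\end{theorem}

Since the groups are orthonormal, the case $\lambda_1=0$ is also a statement about ordinary coordinate descent.

We prove two companion results. First, the number three is sharp for the lasso: with two groups, or with the proximal gradient method, the signs stabilize for all data. Second, nondegeneracy makes the behavior of coordinate descent decidable but not tractable. Deciding whether a covariate ever enters the model is then EXPTIME-complete, so it has no polynomial-time algorithm, unconditionally. The same lower bound applies to predicting which solution is returned when there are several.

Section~\ref{sec:prior} reviews earlier work. Sections~\ref{sec:two} and~\ref{sec:three} treat two and three groups, and Section~\ref{sec:nondeg} treats nondegenerate problems and non-unique solutions. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix (Section~\ref{sec:app}).

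\begin{algorithm}[t]
\caption{Exact block-wise descent}\label{alg:BD}
\begin{algorithmic}
\STATE \textbf{Input:} $y$, $X_1,\dots,X_K$, $\lambda_1$, $\lambda_2$, and a starting value $\beta=\beta^{(0)}$.
\FOR{iterations $t=1,2,\dots$}
\FOR{$k=1,\dots,K$}
\STATE Replace $\beta_k$ by the minimizer of $L$ with the other groups held fixed.
\ENDFOR
\STATE $\beta^{(t)}\Leftarrow\beta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Prior work}\label{sec:prior}

\subsection{Identification of the model}
Finite identification of the active set under nondegeneracy has a general theory \citep{hl2004}. It has been developed for proximal gradient methods \citep{tbz2016,lfp2017} and for coordinate and block methods \citep{wright2012,kbgsv2020}. The closest results without nondegeneracy are those of \citet{hyz2008} and \citet{fmp2018}. For the lasso, they show that the support of the proximal gradient iterates eventually contains the support of the limit and is contained in the set of covariates with maximal absolute residual correlation. This leaves the support free to move between the two sets forever. Theorem~\ref{thm:two} below shows that it does not.

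The lasso solution set is described by \citet{tibs2013}, and the equivalence of block-wise descent with Dykstra's algorithm by \citet{tibs2017}. \citet{yj2026} recently gave a way to compute the sparse group lasso block update without enumerating signs. Our results concern the sequence of exact updates, however they are computed.

\subsection{Computation by iterative algorithms}
Predicting the course of an algorithm is known to be PSPACE-hard for certain simplex pivot rules \citep{apr2014,fs2015}, for the $k$-means method \citep{rw2016}, and for online gradient descent \citep{crw2019}. General piecewise affine maps can simulate Turing machines \citep{ss1995}, which makes their stability undecidable \citep{bbkpt2001}.

Block-wise descent is much more restricted than a general piecewise affine map, since its interactions are symmetric and it decreases a convex function. Symmetry alone has been overcome in the study of Hopfield networks, using clocks that switch units on and off and weights that decrease from layer to layer \citep{orponen1996,so2003}. We borrow both ideas. Those networks have nonconvex energies, however, and the unbounded simulation of \citet{soa2000} uses an external clock. In Theorem~\ref{thm:three} the objective is strongly convex and the clock is generated by the algorithm itself.

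\section{Sign stabilization with two groups}\label{sec:two}

We begin with the positive result. Write $\{\cdot\}_\lambda$ for coordinate-wise soft thresholding at level $\lambda$.

\begin{theorem}\label{thm:two}
Let $\lambda_1=0$. Suppose that $\beta^{(t)}$ is generated, from any starting value, by either
\begin{itemize}
\item[i.] Algorithm~\ref{alg:BD} with $K=2$, where $X_1$ and $X_2$ each have full column rank; or
\item[ii.] the proximal gradient method $\beta^{(t+1)}=\{\beta^{(t)}+\alpha X^T(y-X\beta^{(t)})\}_{\alpha\lambda_2}$, where $X$ is arbitrary, $\alpha>0$ and $\alpha\|X\|_2^2\leq1$.
\end{itemize}
Then there are a minimizer $\hat\beta$, finitely many numbers $r_i\in(0,1)$, and vectors $v_i$ such that
$$\beta^{(t)}=\hat\beta+\sum_ir_i^tv_i\quad\text{for all large }t\;.$$
In particular, the signs stabilize.
\end{theorem}

The solution need not be unique or nondegenerate. The rank condition in (i) makes each block update unique. The proof works equally for any penalty that is a polyhedral norm, provided in (i) that it separates over the two groups.

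\begin{corollary}\label{cor:two}
In the setting of Theorem~\ref{thm:two}, with rational data, step size and starting value, the iteration of the last sign change is computable.
\end{corollary}

\section{Sign stabilization with three groups}\label{sec:three}

A small example shows that Theorem~\ref{thm:two} does not extend to $K=3$.

\begin{example}
Take three groups of two orthonormal covariates, with
$$X_k^TX_l=-\tfrac16\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\ \ (k\neq l),\qquad X^Ty=\one,\qquad\lambda_1=0,\quad\lambda_2=1\;.$$
The eigenvalues of $X^TX$ lie in $[\frac13,\frac43]$, and $\hat\beta=0$. Start from $\beta_2=(0,3)$ and $\beta_3=(1,0)$. The $s$th block update returns $3^{-s}(0,1)$ for odd $s$ and $3^{-s}(1,0)$ for even $s$. Since three is odd, every group changes its signs in every iteration.
\end{example}

The idea behind Theorem~\ref{thm:three} is as follows. Write $[\cdot]_+$ for the positive part and $x(s)$ for the result of the $s$th block update. For any square matrix $A$ and small $\rho$, there is a nearly orthonormal design on which
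$$x(s)=[\rho^2Ax(s-2)+\rho^2A^Tx(s-1)]_+\;.$$
Because the iterates converge quickly, the older term dominates. Indeed, $u(s)=\rho^{-s}x(s)$ satisfies
$$u(s)=[Au(s-2)+\rho A^Tu(s-1)]_+\;.$$
The even and the odd updates therefore run two copies of an arbitrary recurrent network, with a small amount of interference. Since the tape of a Turing machine is stored in ever smaller digits, this interference must be removed exactly. We use the odd copy as a clock that does so, and we let the machine stop the clock when it halts.

Theorem~\ref{thm:three} has the following consequences.

\begin{corollary}\label{cor:three}
For the design of Theorem~\ref{thm:three}, any fixed rational $\lambda_1\geq0$ and $\lambda_2>0$, and $\beta^{(0)}=0$, no algorithm can decide from $y$ whether the signs stabilize, decide whether the $j$th covariate ever enters the model, or approximate the linear rate of convergence within a factor $3/2$. Among responses for which the signs do stabilize, the time of the last sign change has no computable upper bound.
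\end{corollary}

\section{Nondegenerate problems and non-unique solutions}\label{sec:nondeg}

In this section, `coordinate descent' means Algorithm~\ref{alg:BD} for the lasso, with rational data, groups of size one, columns of unit norm, and $\beta^{(0)}=0$.

The results so far concern the path taken by the algorithm. If one column is repeated, the path also determines the answer, because the division of the coefficient between the two copies can record the largest value ever taken by a third coefficient.

\begin{corollary}\label{cor:select}
There is a fixed design, of full column rank except for one repeated column, for which it is undecidable from $(y,\lambda_2)$ whether a given covariate has a nonzero coefficient in the limit of coordinate descent.
\end{corollary}

In these constructions the simulated computation fades geometrically. With strongly correlated covariates it can be kept at constant amplitude for exponentially many iterations, which gives the following.

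\begin{theorem}\label{thm:exp}
Consider coordinate descent on an instance of bit length $\ell$.
\begin{itemize}
\item[i.] For instances with full column rank and a nondegenerate solution, deciding whether a given coefficient ever becomes nonzero is EXPTIME-complete.
\item[ii.] Suppose that $X$ has full column rank except for one repeated column, that the solution set is a line segment, and that the iterates converge to one of its endpoints. Deciding which endpoint is EXPTIME-hard.
\item[iii.] For some polynomial $\pi$, the question in (i) remains PSPACE-hard on instances whose answer is unaffected by perturbations of the data, and by errors added before each thresholding step, of size at most $2^{-\pi(\ell)}$.
\end{itemize}
\end{theorem}

By the time hierarchy theorem, the problems in (i) and (ii) have no polynomial-time algorithms. Some lasso solution can always be found in polynomial time, as can the solution of least $2$-norm. Part (ii) shows that no efficiently computable rule describes the solution chosen by coordinate descent, even to within a third of the diameter of the solution set.

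\section{Discussion}\label{sec:disc}

For the lasso, sign stabilization holds unconditionally for proximal gradient descent and for two blocks. With three or more blocks it can fail, and no test can recognize exactly when it does. Trying the previous sign vector first, as \citet{fd2010} proposed, remains a valid shortcut, but it may fail in every iteration on an almost orthonormal design. Our constructions use only nonnegative coefficients, so they apply equally to coordinate descent for nonnegative least squares.

These are worst-case results, and apart from Theorem~\ref{thm:exp}(iii) they concern exact arithmetic. The instances of Theorem~\ref{thm:three} are well conditioned but degenerate, while those of Theorem~\ref{thm:exp}(i) are nondegenerate but badly conditioned. One of these defects is needed: by~(\ref{eqn:rate}) below, the signs in a nondegenerate lasso problem with polynomially bounded condition number stabilize after polynomially many iterations.

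We have not determined whether the signs always stabilize for two groups when $\lambda_1>0$, since the proof of Theorem~\ref{thm:two} needs a polyhedral penalty. We also leave open what happens when the groups are visited in random order.

\section{Appendix}\label{sec:app}

\subsection{Preliminaries}
We use the following theorem of \citet{ss1995}. Let $\sigma(a)=[a]_+-[a-1]_+$, applied coordinate-wise. For each Turing machine there is a recursion $z\Leftarrow\sigma(Pz+q)$ on $[0,1]^N$, with rational $P$ and $q$, that simulates the machine in this sense. A rational initial state is computable in polynomial time from the input. A designated coordinate stays at $0$ if the machine does not halt. Otherwise it stays at $0$ until it jumps to $1$, after a number of steps polynomial in the input length and the running time.

To make the recursion homogeneous, store the next value of $z$ as the difference of $[Pz+q]_+$ and $[Pz+q-\one]_+$. Add a coordinate that is constantly $1$, and a coordinate $*$ that copies the designated one. We obtain a recursion
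\begin{equation}\label{eqn:net}d\Leftarrow[Wd]_+\end{equation}
on nonnegative vectors, bounded uniformly over all inputs, in which $d_*$ signals halting in the same way. We write $d_0$ for its initial state.

We specify lasso problems by a rational positive definite matrix $G$ with unit diagonal and a rational vector $b$ of \emph{biases}. A rational $X$ with $X^TX=G$ is computable in polynomial time. To find it, take a rational $LDL^T$ factorization, and write each diagonal entry $a/c=ac/c^2$ as a sum of rational squares using the binary expansion of $ac$. Put $y=XG^{-1}(\lambda_2\one+b)$. For $\lambda_1=0$, a coordinate update is then
\begin{equation}\label{eqn:cd}
x_i\Leftarrow\Big[b_i-\sum_{l\neq i}G_{il}x_l\Big]_+\;,
\end{equation}
provided that the quantity in brackets, which we call the \emph{drive} of $i$, exceeds $-2\lambda_2$.

Iteration~(\ref{eqn:cd}) never increases $\frac12x^TGx-b^Tx$. Started at zero, it therefore keeps $\|x\|_2\leq2\|b\|_2/\lambda_{\min}(G)$, so a large $\lambda_2$ of polynomial bit length guarantees the proviso. This remains true if a column is repeated, by applying the bound with the two copies merged. The solution is nondegenerate if its zero coefficients have strictly negative drives.

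\subsection{Three groups}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take~(\ref{eqn:net}) for a universal machine. Rescaling $W$ or $d_0$ does not change which coordinates are positive, so we may assume that $\sum_{i,l}|W_{il}|\leq\frac12$ and $|d_0|=1$. Here $|\cdot|$ denotes the $1$-norm.

\emph{The design.} Each group has \emph{main} coordinates $(R,g,h,H,d)$, of which the first four are scalars. Define a matrix $A$ on these coordinates by
$$A(R,g,h,H,d)=\big(R,\ \ R-2h,\ \ R-2g-H,\ \ 4H+d_*,\ \ Wd-(g+2H)\one\big)\;.$$
Its transpose is
$$A^T(R,g,h,H,d)=\big(R+g+h,\ \ -2h-\one^Td,\ \ -2g,\ \ 4H-h-2\cdot\one^Td,\ \ W^Td+He_*\big)\;.$$
Each group also has one \emph{loader} for each main coordinate, one \emph{stopper}, and one \emph{ballast} coordinate. For main, loader, stopper and ballast values $(m,f,w,w_0)$, put
$$\hat A(m,f,w,w_0)=(Am+f,\ -w\one,\ 0,\ 0)\;.$$
Fix a rational $0<\rho\leq1/100$ such that $\epsilon=\rho^2$ satisfies $2\epsilon\|\hat A\|_2\leq\min\{\delta,\frac12\}$. Let $G$ have identity diagonal blocks and $G_{k,k+1}=-\epsilon\hat A$, with indices modulo $3$. This determines a design with the required properties.

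Let $x(s)$ be the result of the $s$th block update, which acts on group $k\equiv s$, and let $x(-1)=x(0)=0$. For an orthonormal group, the exact update is soft thresholding followed by group shrinkage. As long as all drives exceed $-2\lambda_2$, this gives
$$x(s)=c_s[a(s)]_+,\qquad a(s)=b_k+\epsilon\hat Ax(s-2)+\epsilon\hat A^Tx(s-1),\qquad c_s=\Big[1-\frac{\lambda_1}{\|[a(s)]_+\|_2}\Big]_+.$$
We give the ballast the bias $1+10\lambda_1/\rho$. Its drive is constant, and so
\begin{equation}\label{eqn:c}1-\rho/10\leq c_s\leq1\;.\end{equation}
The main biases are zero and the stopper bias is $4/\epsilon$. The loader biases are $\rho(1,1,0,0,0)$ in group 1, $\rho^2(1,0,1,0,d_0)$ in group 2, and zero in group 3.

The analysis of the signs below holds for every sequence satisfying~(\ref{eqn:c}), and it bounds all drives below by a constant $-C$ depending only on the design. We may therefore multiply all biases except that of the ballast by $\lambda_2/C$. This rescales the corresponding coordinates and makes all drives exceed $-2\lambda_2$. We suppress this factor.

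\emph{Loading.} The main, loader and stopper drives at update $s$ are
$$\epsilon\big(Am(s-2)+A^Tm(s-1)+f(s-2)\big),\quad
b_k^{\rm load}-\epsilon w(s-2)\one+\epsilon m(s-1),\quad
\tfrac4\epsilon-\epsilon|f(s-1)|\;.$$
Thus $m(1)=m(2)=0$, and $f(s)=c_sb_s^{\rm load}$ for $s=1,2$. The positive entries of $A$ sum to at most $5$ in each row and at most $4$ in each column. By induction, $3/\epsilon\leq w(s)\leq4/\epsilon$ and $\|m(s)\|_\infty\leq1$ for $s\geq1$, and $f(s)=0$ for $s\geq3$. The same bounds on $A$ give $m(s)\to0$.

Write $\rho^{-s}m(s)=u(s)=(R,g,h,H,d)$. With $\gamma=c_1c_3$, we have
$$u(3)=\gamma(1,1,0,0,0),\qquad u(4)=c_4(c_2+2\rho\gamma,\ 0,\ c_2-2\rho\gamma,\ 0,\ c_2d_0)\;.$$
Let one, two or three primes mark the values at $s-1$, $s-2$ or $s-3$. For $s\geq5$,
\begin{align*}
R&=c_s\big(R''+\rho(R'+g'+h')\big),\\
g&=c_s\big[R''-2h''-\rho(2h'+|d'|)\big]_+,\\
h&=c_s\big[R''-2g''-H''-2\rho g'\big]_+,\\
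H&=c_s\big[4H''+d_*''+\rho(4H'-h'-2|d'|)\big]_+,\\
d&=c_s\big[Wd''-(g''+2H'')\one+\rho(W^Td'+H'e_*)\big]_+.
\end{align*}

\emph{Invariants.} We claim that, whether or not the machine halts:
\begin{itemize}
\item[a.] $g,h,|d|\leq R$ for $s\geq3$, and $(2-3\rho)^{-1}\leq R/R'\leq2$ for $s\geq4$;
\item[b.] $h=0$, $d=0$ and $g\geq\frac34R$ for odd $s\geq3$.
\end{itemize}
These hold at $s=3,4$. Let $s\geq5$ and assume them at all earlier updates. We have $R/R'=c_s(R''/R'+\rho\mu)$ for some $\mu\in[1,3]$. This is at most $(2-3\rho)+3\rho=2$, and at least $(1-\rho/10)(\frac12+\rho)\geq(2-3\rho)^{-1}$. Moreover,
\begin{equation}\label{eqn:R}c_sR''\leq R\leq c_s(1+6\rho)R''\;,\end{equation}
and so $g,h\leq c_sR''\leq R$.

Next we show that
\begin{equation}\label{eqn:H}
\rho H'-2H''\leq0\ \text{ for even }s,\qquad\rho H'-2H''\leq8\rho R''\ \text{ for odd }s\;.
\end{equation}
For $s=5,6$ this holds because $H'=0$. For $s\geq7$, the recursions at $s-1$ and $s-2$ give
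$$H'\leq4H'''+|d'''|+4\rho H''\qquad\text{and}\qquad4\rho H'''\leq H''/c_{s-2}+\rho(h'''+2|d'''|)\;.$$
Hence $\rho H'\leq2H''+\rho(h'''+3|d'''|)$. The last term is zero for even $s$ by (b), and is at most $4\rho R'''\leq8\rho R''$ for odd $s$ by (a). This proves~(\ref{eqn:H}).

If $s$ is even, then $d'=0$, and~(\ref{eqn:H}) gives
\begin{equation}\label{eqn:d}d\leq c_s[Wd''-g''\one]_+\;.\end{equation}
Therefore $|d|\leq c_s|d''|\leq R$. If $s$ is odd, then $d''=0$, $h''=0$ and $g''\geq\frac34R''$. Each entry in the bracket for $d$ is then at most $(-\frac34+10\rho)R''<0$, and the bracket for $h$ is negative. Also $g\geq c_s(1-6\rho)R''\geq\frac34R$ by~(\ref{eqn:R}). This proves (a) and (b).

\emph{Simulation.} Let $s\geq6$ be even. Suppose that $H''=H'=0$, $g''=0$ and $h''\geq\frac34R''$, as is the case for $s=6$. Using (b), we find
$$g=0,\qquad h\geq c_s(1-4\rho)R''\geq\tfrac34R,\qquad d=c_s[Wd'']_+,\qquad H=c_sd_*''\;.$$
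If $d_*''=0$, then $H$ vanishes at $s$ and at $s+1$, so the supposition holds again at $s+2$. Thus the value of $d$ at update $4+2i$ is a positive multiple of the $i$th state of~(\ref{eqn:net}), up to and including the first state with $d_*>0$.

Let $j$ be the coordinate $H$ of group 2. If the machine does not halt, then $H$ is always zero, and $g$ is positive exactly at the odd updates $s\geq3$. Group 3 is updated at $s=3t$, so its coordinate $g$ switches between zero and positive in every iteration.

Suppose the machine halts. For even $s$, (b) gives $H\geq c_s(4H''+d_*'')$. By~(\ref{eqn:R}), $H/R\to\infty$ along the even updates. For all large $s$ we then obtain, in turn:
\begin{itemize}
\item $h=0$ at even updates;
\item $g=c_sR''\geq\frac34R$ at even updates;
\item $d=0$ at even updates, by~(\ref{eqn:d}) and $\|Wd''\|_\infty\leq\frac12R''$;
\item $H\geq c_s\rho(4H'-3R')>0$ at odd updates.
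\end{itemize}
Together with (b), this shows that eventually $R,g,H>0$, $h=0$ and $d=0$ at every update. The signs therefore stabilize.

\emph{Rates.} For $s\geq4$, the other coordinates equal $c_s$ times constants, and $c_s$ differs from its limit by $O(\|m(s)\|_2^2)$. Hence $\|\beta^{(t)}-\hat\beta\|_2$ is of the same order as $\max_{3t-2\leq s\leq3t}\rho^s\|u(s)\|_2$. Put $r=\rho^3$. If the machine does not halt, the rate is at most $(1+6\rho)^{3/2}r\leq2r$, by (a) and~(\ref{eqn:R}). If it halts, the growth of $H$ makes the rate at least $(4(1-\rho/10))^{3/2}r\geq7r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Any of the three algorithms would separate cases (i) and (ii) of Theorem~\ref{thm:three}, and so solve the halting problem. A computable bound on the last sign change would also do so: run the algorithm past the bound, in exact arithmetic with algebraic numbers, and compare two successive sign vectors.
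\end{proof}

\subsection{Two groups}
We use the following case of Theorem 2.9 of \citet{abs2013}. Let $F$ be semialgebraic and continuous on its closed domain, with limiting subdifferential $\partial F$. A bounded sequence $z_t$ in the domain converges to a critical point of $F$ if, for some $a,a'>0$ and all $t$,
\begin{equation}\label{eqn:abs}
F(z_{t+1})+a\|z_{t+1}-z_t\|_2^2\leq F(z_t),\qquad\mathrm{dist}(0,\partial F(z_{t+1}))\leq a'\|z_{t+1}-z_t\|_2\;.
\end{equation}
Write $\Pi_C$ for projection onto $C$, and $\prox_\phi(z)=\arg\min_x\{\frac12\|x-z\|_2^2+\phi(x)\}$. The first lemma is standard.

\begin{lemma}\label{lem:local}
Let $\phi$ be a polyhedral convex function, $x_0=\prox_\phi(z_0)$ and $w=z_0-x_0$. Let $C$ be the polyhedral cone $\{d:\phi'(x_0;d)=w^Td\}$. Then $\prox_\phi(z)=x_0+\Pi_C(z-z_0)$ for all $z$ near $z_0$.
\end{lemma}

\begin{proof}
The cone $C$ is the normal cone of the polyhedron $\partial\phi(x_0)$ at $w$. Write $z-z_0=d+e$ with $d=\Pi_C(z-z_0)$. Then $e$ lies in the tangent cone and $e^Td=0$. For $z$ near $z_0$, polyhedrality gives $w+e\in\partial\phi(x_0)$ and $\phi(x_0+d)=\phi(x_0)+(w+e)^Td$. Hence $z-(x_0+d)=w+e$ lies in $\partial\phi(x_0+d)$.
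\end{proof}

\begin{lemma}\label{lem:cones}
Let $C$ and $D$ be polyhedral cones and $B$ a matrix, and suppose that
$$u_{t+1}=\Pi_C(Bv_t),\qquad v_{t+1}=\Pi_D(B^Tu_{t+1})\;.$$
Then, for large $t$, $(u_t,v_t)$ is a finite sum of geometric sequences with positive ratios.
\end{lemma}

\begin{proof}
We use induction on the total dimension. If some $u_t$ or $v_t$ with $t\geq1$ is zero, all later terms vanish. Otherwise, let $\bar u_t$ and $\bar v_t$ be the corresponding unit vectors.

Put $\kappa_t=\|\Pi_C(B\bar v_t)\|_2=\bar u_{t+1}^TB\bar v_t$. Every unit vector $u\in C$ satisfies
$$u^TB\bar v_t\leq\kappa_tu^T\bar u_{t+1}=\kappa_t-\tfrac12\kappa_t\|u-\bar u_{t+1}\|_2^2\;,$$
and the same holds for the update of $v$. So each update increases $\bar u^TB\bar v$, and $\kappa_t$ increases to a limit $\kappa>0$. Let $F(u,v)=-u^TBv$ on the set where $u\in C$, $v\in D$ and $\|u\|_2,\|v\|_2\leq1$. The display gives the first condition in~(\ref{eqn:abs}). The second holds because $(B(\bar v_t-\bar v_{t+1}),0)\in\partial F(\bar u_{t+1},\bar v_{t+1})$. Therefore $(\bar u_t,\bar v_t)$ converges to a pair $(u,v)$ of unit vectors, with
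$$\Pi_C(Bv)=\kappa u,\qquad\Pi_D(B^Tu)=\kappa v\;.$$

Let $C'=(C+\R u)\cap(Bv-\kappa u)^\perp$, a cone that contains the line $\R u$. Lemma~\ref{lem:local}, applied to the indicator function of $C$, gives
$$\Pi_C(z)=\kappa u+\Pi_{C'}(z-Bv)=\Pi_{C'}(z)\quad\text{for $z$ near }Bv\;.$$
Define $D'$ in the same way. By homogeneity, the recursion eventually holds with $C'$ and $D'$ in place of $C$ and $D$. We may then also replace $B$ by $B'=\Pi_{\mathrm{span}\,C'}B\,\Pi_{\mathrm{span}\,D'}$.

Now $B'v=\kappa u$ and $B'^Tu=\kappa v$. Moreover, $C'$ is the orthogonal sum of $\R u$ and $C'\cap u^\perp$, and similarly for $D'$. The recursion therefore splits. The components along $u$ and $v$ are geometric with ratio $\kappa^2$. The components in $u^\perp$ and $v^\perp$ satisfy a recursion of the original form in lower dimension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Both methods satisfy~(\ref{eqn:abs}) with $F=L$, whose level sets are bounded. In (i), a step $\Delta$ decreases $L$ by at least $\frac12\sum_k\|X_k\Delta_k\|_2^2$ and ends at a point with subgradient $(X_1^TX_2\Delta_2,0)$. In (ii), the decrease is at least $\|\Delta\|_2^2/(2\alpha)$ and the subgradient is $(X^TX-\alpha^{-1}I)\Delta$. So $\beta^{(t)}$ converges to a minimizer $\hat\beta$.

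In (i), write $X_k=Q_kR_k$ with $Q_k^TQ_k=I$ and $R_k$ invertible. In the variables $R_k\beta_k$, each update is the proximal map of a polyhedral function. By Lemma~\ref{lem:local}, the errors $R_k(\beta_k^{(t)}-\hat\beta_k)$ eventually satisfy the recursion of Lemma~\ref{lem:cones} with $B=-Q_1^TQ_2$.

In (ii), let $B=(I-\alpha X^TX)^{1/2}$. By Lemma~\ref{lem:local}, the error $u_t=\beta^{(t)}-\hat\beta$ eventually satisfies $u_{t+1}=\Pi_C(B^2u_t)$. This is the same recursion, with $v_t=Bu_t$ and $D=\R^p$.

Lemma~\ref{lem:cones} now gives the expansion. After equal ratios are merged, all ratios are below one, since the error tends to zero. The sign of each coefficient is eventually that of its leading nonzero term, if it has one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
While the sign vector is fixed, an iteration is a rational affine map. Its linear part has real nonnegative eigenvalues. In (ii) they are those of a principal submatrix of $I-\alpha X^TX$, and in (i) the nonzero ones are squared canonical correlations between the active columns of the two groups.

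The current signs persist forever exactly when finitely many affine inequalities hold along the whole orbit of this map. Each inequality concerns a sequence $\sum_ip_i(t)r_i^t$, with algebraic $r_i\geq0$ and polynomials $p_i$ with algebraic coefficients. It is decidable, because the leading term dominates beyond a computable time. Apply this test after each iteration. By Theorem~\ref{thm:two}, it eventually succeeds.
\end{proof}

\subsection{A repeated column}
Given a coordinate $i$ in~(\ref{eqn:cd}), we attach a \emph{recorder} to it as follows. Add coordinates $j_1$ and $j_2$ with identical unit columns, placing $j_1$ before $i$ and $j_2$ after $i$ in the order. Their column has a small rational inner product $\nu>0$ with column $i$, and is orthogonal to all the others. Give both the bias $\nu$, and raise the bias of $i$ by $\nu^2$.

\begin{lemma}\label{lem:rec}
Starting from zero, we have $x_{j_1}^{(1)}=\nu$ and
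$$x_{j_1}^{(t+1)}=\min\big\{x_{j_1}^{(t)},\ \nu[1-x_i^{(t)}]_+\big\}\;.$$
The recorder does not change the drive of $i$ in any iteration $t$ for which $x_i^{(t-1)}=0$.
\end{lemma}

\begin{proof}
Put $a=\nu(1-x_i^{(t)})$. Then $x_{j_2}^{(t)}=[a-x_{j_1}^{(t)}]_+$ and $x_{j_1}^{(t+1)}=[a-x_{j_2}^{(t)}]_+$, which gives the formula. If $x_i^{(t-1)}=0$, then $x_{j_1}+x_{j_2}=\nu$ when $i$ is updated, since $x_{j_2}\leq\nu$. This cancels the added bias.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Take $\lambda_1=0$ in Theorem~\ref{thm:three}, attach a recorder to coordinate $j$, and take $\lambda_2$ large as in the Preliminaries. With the two copies merged, the unique solution is the previous one with $\nu$ appended. Hence $x_{j_1}+x_{j_2}\to\nu$. By Lemma~\ref{lem:rec}, the original run is unchanged until $x_j$ first becomes positive, and $\lim x_{j_1}<\nu$ exactly when this happens. So $\lim x_{j_2}>0$ if and only if the machine halts.
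\end{proof}

\subsection{Nondegenerate problems}
We first allow~(\ref{eqn:cd}) to follow a \emph{schedule}. In each iteration, each coordinate is either \emph{open} and updated as usual, or \emph{closed} and set to zero when its turn comes. With a schedule, a convex problem can amplify a signal.

\begin{lemma}\label{lem:amp}
For every $\gamma_0>0$ there exist a rational symmetric matrix $\Gamma$ with unit diagonal, two of its coordinates $\cout$ and $\cin$ (the latter last in the order), a finite schedule, and a rational $\gamma\geq\gamma_0$, such that:
\begin{itemize}
\item[i.] $\Gamma_{\cin,\cout}=0$, and $\Gamma-\frac12(e_\cin e_\cin^T+e_\cout e_\cout^T)$ is positive definite.
\item[ii.] The coordinates $\cin$ and $\cout$ are open only in the last iteration, in which all others are closed.
\item[iii.] Suppose the biases are zero, and initially $x_\cin=v\geq0$, $x_\cout$ is arbitrary, and the other coordinates are zero. Then $x_\cout=\gamma v$ in the last iteration.
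\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta=\pi/(2m)$, and take \emph{ring} columns $a_l=(\cos l\theta,\sin l\theta)$ for $l=1,\dots,4m$. The columns of $\cin$ and $\cout$ have components $(-\frac12,0)$ and $(0,\frac12)$ in this plane. Each also has a component $\sqrt3/2$ in a direction of its own. Use the order
$$1,\dots,2m,\ \cout,\ 2m+1,\dots,4m,\ \cin\;.$$
In the first iteration, open only coordinate $4m$. In the next $T$ iterations, open the ring. In the last iteration, open only $\cout$ and $\cin$.

After the first iteration, $x_{4m}=v/2$ and all other coordinates vanish. With $e=-\sum_lx_la_l$, a ring update reads $x_l\Leftarrow[x_l+a_l^Te]_+$. Initially $e=(-v/2,0)$, so coordinates $1,\dots,m$ stay at zero on their first visit. From then on, $e$ is at angle $\pi/2-\theta$ ahead of the column being updated. Each update adds $\|e\|_2\sin\theta$ to its coordinate, rotates $e$ by $\theta$, and multiplies $\|e\|_2$ by $\cos\theta$. After $T$ iterations, therefore,
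$$x_l\geq\tfrac12Tv\sin\theta\,(\cos\theta)^{4mT}\qquad\text{for all }l>2m\;.$$
In the last iteration, $\cout$ is updated when only the first half of the ring has been cleared. Since $\sum_{l>2m}|\sin l\theta|=\cot(\theta/2)$,
$$x_\cout=\tfrac12\sum_{l>2m}x_l|\sin l\theta|\geq\tfrac14Tv(1+\cos\theta)(\cos\theta)^{4mT}\;.$$
The right side tends to $Tv/2$ as $m\to\infty$. Choose $T>2\gamma_0$, and then $m$ so that the gain exceeds $\gamma_0$.

The Gram matrix $\Gamma_0$ of these columns dominates $\frac34(e_\cin e_\cin^T+e_\cout e_\cout^T)$. Thus (i) holds for $(1-\zeta)\Gamma_0+\zeta I$ with small $\zeta>0$, and for a nearby rational matrix with the same diagonal and with $\Gamma_{\cin,\cout}=0$. The final value of $x_\cout$ is continuous in the matrix and positively homogeneous in $v$. It does not depend on the initial value of $x_\cout$, which is cleared before any open update. This proves (iii).
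\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Membership in EXPTIME.} Let $\mu=\lambda_{\min}(X^TX)\geq2^{-\mathrm{poly}(\ell)}$. An iteration with step $\Delta$ decreases $L$ by at least $\frac12\|\Delta\|_2^2$, and ends at a point having a subgradient of norm at most $p\|\Delta\|_2$. Strong convexity gives
\begin{equation}\label{eqn:rate}
L(\beta^{(t+1)})-L(\hat\beta)\leq(1+\mu/p^2)^{-1}\big(L(\beta^{(t)})-L(\hat\beta)\big)\;.
\end{equation}
The solution is rational, of polynomial bit length. Its nonzero coefficients and its nondegeneracy margins are therefore at least $2^{-\mathrm{poly}(\ell)}$ in size. After $\mathrm{poly}(\ell)/\mu$ iterations, every update has the sign given by $\hat\beta$. Bit lengths grow by $\mathrm{poly}(\ell)$ per iteration, so exact simulation takes exponential time.

\emph{A scheduled simulation.} Fix an EXPTIME-complete language, and a machine that halts in exponential time on its members and runs forever on other words. Let~(\ref{eqn:net}) be its network. Below, `polynomial' refers to the length of the input word.

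Take one copy of Lemma~\ref{lem:amp}, with $\gamma\geq2\|W\|_2$, for each coordinate of $d$. Move all the $\cin$ coordinates to the end of the order, and set the Gram entry between $\cin_i$ and $\cout_l$ to $-W_{il}/\gamma$. The resulting matrix is positive definite by Lemma~\ref{lem:amp}(i). Run all the schedules in parallel, and call this a \emph{round}. If the $\cin$ coordinates hold $d$ at the start of a round, then the $\cout$ coordinates receive $\gamma d$, the rings are cleared, and the $\cin$ coordinates receive exactly $[Wd]_+$.

To load $d_0$, add a first coordinate with a large bias $B_0$ and with Gram entries $-d_0/B_0$ to the $\cin$ coordinates. In iteration 1, open only this loader and the $\cin$ coordinates. Afterwards, keep the loader closed and run rounds. From iteration $2^N-1$ on, close all these coordinates, where $N$ is polynomial and large enough for a halting computation to finish.

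Finally, attach a recorder to $\cin_*$ and leave it always open. Since $\cin_*$ is never open in consecutive iterations, Lemma~\ref{lem:rec} shows that the simulation is unaffected. If the word is not in the language, then $\cin_*$ is always zero and the recorder ends at $(\nu,0)$. If it is in the language, then $\cin_*$ reaches $1$ and the recorder ends at $(0,\nu)$.

Call all these coordinates the \emph{data coordinates}. Their values and drives are bounded by a constant $C_1$. For large $B_0$ and small $\nu$, their Gram matrix is positive definite once $j_2$ is deleted.

\emph{Generating the schedule.} Let $\eta=4^{-N}/8$. Take two \emph{timer} coordinates with biases $\eta$ and Gram entry $-(1-\eta)$. After $t$ iterations, the second one equals $\tau_t=1-(1-\eta)^{2t}$. The sequence $\tau_t/(2\eta)$ is increasing, and lies in $[t-\frac18,t]$ for $t\leq2^N$.

We now build a feed-forward network of polynomially many \emph{units}, each the positive part of an affine function of $\tau_t$ and earlier units. The function $[2a+\frac32]_+-[2a+\frac12]_+$ is $0$ for $a\leq-\frac34$ and $1$ for $a\geq-\frac14$. Using it to compare with successive powers of two and subtract them, we obtain the binary digits of $\min\{t,2^N-1\}$. Boolean gates, which such units also implement, then compute the schedule. For each scheduled coordinate $i$ we end with a \emph{gate} unit, whose drive is $+1$ when $i$ should be closed and $-1$ when it should be open. We add $-2(C_1+1)$ times the value of this gate to the drive of $i$.

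To ensure nondegeneracy, evaluate the units in order at the limiting value $\tau=1$. Whenever a drive has absolute value below $\zeta$, raise that bias by $2\zeta$. Every limiting drive then has absolute value at least $\zeta$. For $\zeta=2^{-\mathrm{poly}}\leq\frac14$ small enough, no drive of a unit changes by more than $\frac14$, for any $\tau$.

\emph{Making the interactions symmetric.} Give the timer level $0$, the units levels $1,\dots,M$ in order, and the data coordinates level $M+1$. Update the levels in increasing order. Keep the Gram entries within each level, and multiply the biases at level $l$ by $\epsilon^l$. Represent a weight $w$ from level $l$ to level $l'>l$ by the symmetric Gram entry $-\epsilon^{l'-l}w$. For $\epsilon=2^{-\mathrm{poly}}$ small enough, the Gram matrix with $j_2$ deleted is positive definite.

Divide the coordinates at level $l$ by $\epsilon^l$. In~(\ref{eqn:cd}), each coordinate then receives exactly its intended drive, plus feedback from higher levels with coefficients $\epsilon^{2(l'-l)}w$. The data coordinates receive no feedback. As long as all values are within $1$ of their intended values, the feedback is at most $\epsilon^22^{\mathrm{poly}}$. The timer is a contraction, so it magnifies this error by at most $1/\eta$, uniformly in time. The feed-forward network magnifies it by at most $2^{\mathrm{poly}}$.

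For $\epsilon=2^{-\mathrm{poly}}$ small enough, induction on the updates now shows that the timer and all drives of units stay within $\zeta/2$ of their intended values. Each gate is then exactly zero when its coordinate should be open, and at least $\frac12$ otherwise. The data coordinates thus follow the scheduled run exactly, and those that are closed have drives at most $-1$.

This gives a lasso instance of polynomial bit length. Its solutions differ only in how $\nu$ is divided between $j_1$ and $j_2$, which proves (ii). For (i), delete $j_2$. We still have $x_{j_1}=\nu$ whenever $\cin_*$ is open, so the simulation is unchanged. The design now has full column rank, and every limiting drive is nonzero, so the solution is nondegenerate. The coefficient $\cin_*$ becomes nonzero at some time if and only if the word is in the language.

\emph{Robustness.} For (iii), take a PSPACE-complete language and a polynomial-space machine that halts exactly on its members, with its head on the first cell. One step of this machine is computed by a layered Boolean circuit of constant depth and bounded fan-in and fan-out. Feed the last layer back to the first, and initialize all layers consistently with the starting configuration. This gives a recursion $z\Leftarrow\sigma(Pz+q)$ on polynomially many bits, with $\|P\|_2$ bounded, in which one bit becomes $1$ exactly when the machine halts. After scaling the gates, every entry of $Pz+q$ is at most $-1$ or at least $2$.

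Store $z$ as the difference of $z^+=[Pz+q]_+$ and $z^-=[Pz+q-\one]_+$, and repeat the construction without the recorder. Supply the constant terms as biases of the $\cin$ coordinates, and adjust the loader accordingly.

Now add errors of size at most $\xi$ to the rescaled drives. In the timer and the units they act like feedback, so the schedule is unchanged for $\xi=2^{-\mathrm{poly}}$ small enough. Each amplifier has fixed size and is cleared in every round, so it contributes an error $O(\xi)$. Suppose the stored differences are within $O(\xi)$ of the correct bits. Then the next drives of $z_i^+$ and $z_i^-$ have their correct common sign, and they differ by $1$ up to an error of at most $2\xi$. The new differences are therefore within $2\xi$ of the correct bits, and errors do not accumulate. In particular, the coordinate $z^+$ of the halting bit becomes nonzero if and only if the machine halts.

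All iterates are bounded by $2^{\mathrm{poly}}$, so small enough perturbations of $(X,y,\lambda_2)$ also amount to errors of this kind. Undoing the rescaling multiplies the tolerance by $\epsilon^{M+1}=2^{-\mathrm{poly}}$, which proves (iii).
\end{proof}

\end{document}
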